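\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\bm{\mathcal{G}}}
\newcommand{\Hs}{\bm{\mathcal{H}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nind}{N_{\mathrm{ind}}}
\newcommand{\Ndep}{N_{\mathrm{dep}}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Task-group Dimension and the Optimal Sample Complexity of Learning Every Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many examples per task are needed to make all tasks accurate at once in multi-task learning. Labels are binary and noiseless, and relatedness is an arbitrary constraint on the vector of classifiers. Fix one labeled example of each task and consider the sets of inputs that can still be shattered. Let $d$ be the largest number of inputs of one task in such a set, $K$ the largest number of tasks that such a set meets, and $D$ its largest size. For independently sampled tasks, we prove that the sample complexity of \emph{every} class is $\Theta((d+\ln K+\ln(1/\delta))/\eps)$. The number $M$ of tasks does not appear. For arbitrarily dependent tasks, $O((D+\ln(1/\delta))/\eps)$ examples suffice, and this order can be necessary even when $d=1$. Dependence alone can therefore raise the cost exponentially. If the joint input distribution is known, the cost falls to $d/\eps$ times a polynomial in $\ln D$, $\ln\ln M$, $\ln(1/\eps)$ and $\ln(1/\delta)$, and we show that no bound of this form is free of $M$.
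\end{abstract}

\section{Introduction}

Regularized multi-task learning (RMTL) expresses the relatedness of $M$ tasks by a joint constraint on their predictors \cite{EP}. Most of its theory bounds the \emph{average} risk of the tasks \cite{Baxter,Maurer}, for which the VC dimension of the joint class is the relevant quantity \cite{Aliakbarpour}. A small average still allows some tasks to fail completely. Ben-David and Schuller \cite{BS} obtained guarantees for individual tasks that are related by a family of transformations. Hanneke and Kpotufe \cite{HK} and Hanneke and Xu \cite{HX} proved limits on what one target task can gain from the others.

Zhang, Tao, Hu and Li \cite{ZTHL} proposed to control the \emph{task-joint probability} that at least one task fails, and they allowed the samples of different tasks to be dependent. They asked when RMTL needs fewer examples than single-task learning (STL), when every task is learned consistently, and how the sample size behaves as $M$ grows. Their answer is a sufficient condition, obtained from a sum over all task groups of covering-number terms and dependence measures.

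Two general bounds for this problem follow from known results. One can learn each task optimally \cite{Hanneke} and take a union bound, which costs $\ln M$. One can also drive the average risk below $\eps/M$, which costs the VC dimension of the entire joint class. The closest recent work is that of Bergam, Deng and Hsu \cite{BDH} on multi-group learning. Their bound for one group involves only the VC dimension on that group. Their simultaneous bound pays the logarithm of the total sample size, and hence at least $\ln M$ when the groups are tasks. To our knowledge, no characterization of the simultaneous sample complexity was known.

\subsection{Overview of Main Results}

We answer the questions of \cite{ZTHL} for noiseless binary classification, in terms of three dimensions $d,K,D$ of the regularized class.
\begin{itemize}
\item For independent tasks, the optimal sample size of every class is of order $(d+\ln(K/\delta))/\eps$, with universal constants in both directions (Theorem \ref{thm:ind}).
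\item For dependent tasks, order $(D+\ln(1/\delta))/\eps$ suffices and can be necessary. For fixed $\eps$ and $\delta$, the same class can need $O(\ln D)$ examples under independence and $\Omega(D)$ under dependence (Theorem \ref{thm:dep}).
\item Knowledge of the joint input distribution removes this exponential gap unless $M$ is enormous (Theorems \ref{thm:known} and \ref{thm:knownlower}).
\end{itemize}

The proofs build on several earlier ideas. Theorem \ref{thm:ind} starts from one-inclusion graphs and hypergraphs \cite{HLW,RBR} and from the two-martingale argument of \cite{ACSZ}. We add a prediction rule whose leave-one-out errors occupy at most $K$ tasks, and a deviation bound that is proportional to the expected number of errors. Together they make the union bound over $M$ tasks cost $\ln K$. The upper bound in Theorem \ref{thm:dep} adapts the leave-one-out analysis of bagging due to Montasser \cite{Montasser} and Hanneke and Shaeiri \cite{HS}. The matching lower bound uses Otto's acyclic groups \cite{Otto}. Coset complexes were used earlier for a separation in multiclass learning \cite{BCDMY}, and the VC dimension of graph balls was studied in \cite{CEV}. Theorem \ref{thm:known} rests on an information-halving argument, whose use of the chain rule is related to the conditioning technique of \cite{RT}.

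\subsection{Organization of the Paper}

Section \ref{sec:setup} formalizes the problem and Section \ref{sec:dim} defines the dimensions. Section \ref{sec:main} states the main results, Section \ref{sec:known} treats known input distributions, and Section \ref{sec:conc} concludes. Parts \ref{app:dev}--\ref{app:coset} of the Appendix state the tools, and Part \ref{app:proofs} contains all proofs.

\section{Problem Setup}\label{sec:setup}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, $[n]=\{1,\dots,n\}$, and $0<\eps,\delta\le 1/8$.

\subsection{Regularized Multi-task Learning}

Task $m\in[M]$ has a countable input space $\X^{[m]}$. A vector-valued classifier is a tuple $\bg=(g^{[1]},\dots,g^{[M]})$ with $g^{[m]}:\X^{[m]}\to\{0,1\}$. We also regard $\bg$ as one binary function on the disjoint union $\X$ of the input spaces. The \emph{regularized class} $\G$ is any nonempty set of such classifiers, for example $\{\bg:\mathrm{R}(\bg)\le r\}$ for a regularizer $\mathrm{R}$.

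A \emph{row} $\bx=(x^{[1]},\dots,x^{[M]})$ holds one input of each task. The learner receives $N$ i.i.d.\ rows from a distribution $P$, with all entries labeled by an unknown $\bg_*\in\G$. The marginals of $P$ are denoted by $P^{[m]}$. The tasks are \emph{independent} if $P$ is the product of its marginals.

\subsection{Task-joint Probability and Sample Complexity}

Write $\rho^{[m]}(\bg,\bh)=P^{[m]}\{g^{[m]}\ne h^{[m]}\}$. A learner may be randomized, and its output $\widehat\bg$ need not belong to $\G$. It is required to satisfy
\begin{equation}\label{eq:goal}
\Pr\Big\{\max_{m\in[M]}\rho^{[m]}(\widehat\bg,\bg_*)>\eps\Big\}\le\delta
\qquad\text{for every }\bg_*\in\G.
\end{equation}
Let $\Nind$ be the least $N$ for which one learner satisfies \eqref{eq:goal} for all product distributions. Let $\Ndep$ be the least $N$ for which one learner does so for all distributions. For a fixed $P$, let $N_P$ be the least $N$ for a learner that knows $P$.

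\section{Measures of Task-group Complexity}\label{sec:dim}

Even an uninformative distribution reveals one labeled example of every task. We therefore measure the freedom that remains after one labeled row.

\begin{definition}
A \emph{slice} of $\G$ is a nonempty class $\Hs=\{\bg\in\G:\bg(\mathbf a)=\mathbf y\}$, where $\mathbf a$ is a row, called the anchor, and $\mathbf y\in\{0,1\}^M$. A finite set $A\subset\X$ is \emph{free} if some slice shatters it. With suprema over free sets $A$, define
\[
d=\sup_{A}\max_m|A\cap\X^{[m]}|,\qquad
K=\sup_A\big|\{m:A\cap\X^{[m]}\ne\varnothing\}\big|,\qquad
D=\sup_A|A|.
\]
We call these the \emph{within-task}, \emph{task-group} and \emph{joint} dimensions of $\G$.
\end{definition}

Thus $K$ is the size of the largest task group in which the labels of one input per task can be chosen freely within a slice. We have $\max\{d,K\}\le D\le dK$. If $d=0$, every slice is a singleton and one row identifies $\bg_*$. We assume $d\ge1$ from now on.

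\section{Sample Complexity of Regularized Multi-task Learning}\label{sec:main}

\subsection{Two Special Cases}

Two examples explain the setting. The first shows that the learner must be allowed to leave $\G$. In particular, empirical risk minimization over $\G$ cannot give our bounds.

\begin{proposition}\label{prop:proper}
For every $M\ge2$ there is a class with $d=K=1$ such that every learner with outputs in $\G$ needs $N\ge\ln(7M/8)/(4\eps)$ for independent tasks.
\end{proposition}

The second shows that under unrestricted label noise, the cost $\ln M$ remains even if all tasks share an optimal classifier.

\begin{proposition}\label{prop:noise}
Let each task have one input, and let $\G$ consist of the all-zero and the all-one classifier. If $M$ is large enough and $N\le\frac18\log_2M$, then for every learner there are label distributions, independent across tasks, with the following two properties. One member of $\G$ is Bayes optimal for all tasks. With probability at least $1/3$, the learner has excess risk $1/2$ on some task.
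\end{proposition}

\subsection{Main Results}

\begin{theorem}\label{thm:ind}
For every $M$ and every regularized class $\G$,
\[
c\,\frac{d+\ln K+\ln(1/\delta)}{\eps}\;\le\;\Nind\;\le\;C\,\frac{d+\ln K+\ln(1/\delta)}{\eps}.
\]
\end{theorem}

\begin{remark}
Ignoring relatedness, as STL does, amounts to replacing $\G$ by the product of its projections. Theorem \ref{thm:ind} applies to both classes. Relatedness therefore saves more than a constant factor exactly when it lowers the order of $d+\ln(K/\delta)$.
\end{remark}

\begin{remark}
Suppose that all tasks use a base class of VC dimension $p$, and that the regularizer lets at most $r$ tasks deviate from a common classifier, where $1\le r<M$. Then $d\le p$. Counting label patterns gives $2^K\le\sum_{i\le p}\binom Ki\sum_{i\le r}\binom Ki$, so $K\le C(p+r)$. Hence $\Nind\le C(p+\ln(r/\delta))/\eps$. The two bounds of the Introduction instead involve $p+\ln M$ and a dimension of at least $r(p-1)$.
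\end{remark}

\begin{theorem}\label{thm:dep}
(a) For every regularized class, $\Ndep\le C(D+\ln(1/\delta))/\eps$.

\noindent(b) For every even $n\ge4$ there is a class with $d=1$, $D\le Cn$ and $\Ndep\ge n/(32\eps)$.
\end{theorem}

The class in (b) has $\Nind\le C\ln(n/\delta)/\eps$ by Theorem \ref{thm:ind}. Since $\Ndep\ge\Nind\ge c\ln(1/\delta)/\eps$, it also attains the bound in (a) up to a constant.

\begin{remark}
Consider a sequence of classes with $M\to\infty$. By the two theorems, a sample size independent of $M$ makes every task accurate \emph{if and only if} $d$ and $K$ stay bounded. This criterion is the same for independent and dependent tasks, although the rates can differ exponentially.
\end{remark}

\section{Sample Complexity with Distribution Information}\label{sec:known}

We next let the learner know the joint input distribution, but not the labels.

\begin{theorem}\label{thm:known}
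Let $\lambda=\ln\big(D\ln(M/\eps)/\delta\big)$. For every regularized class with $D<\infty$ and every $P$,
\[
N_P\le C\,\frac{d\,\lambda^2}{\eps}\,\ln\frac{\lambda}{\eps}.
\]
\end{theorem}

\begin{theorem}\label{thm:knownlower}
Let $n\ge4$ be even.

\noindent(a) There is a class with $d=1$, $D\le Cn\ln n$, $M\le2^{n^2}$ and $\Ndep\ge n/(32\eps)$.

\noindent(b) There is a class with $d=1$ and $D\le Cn\ln n$, and a distribution $P$ under which all tasks receive the same input, such that $N_P\ge n/(32\eps)$.
\end{theorem}

Fix $\eps$ and $\delta$. By Theorem \ref{thm:known}, the class in (a) has $N_P=O(\ln^2n\,\ln\ln n)$ for every $P$, whereas $\Ndep=\Omega(n)$. Nothing similar happens for one task, where the optimal lower bound already holds for a known distribution \cite{EHKV}. Part (b) shows that $M$ cannot be removed from Theorem \ref{thm:known}: any bound for $d=1$ that is free of $M$ must be nearly linear in $D$.

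\section{Conclusion}\label{sec:conc}

In noiseless binary classification, the within-task and task-group dimensions decide whether all tasks can be learned from a sample size that does not grow with their number. For independent tasks they also determine that sample size up to universal constants. Dependence between the samples preserves the criterion, but can raise the cost from $d+\ln K$ to $D$.

Some questions remain. Our bound for dependent tasks is tight in the worst case, but not for each class. We do not know whether the exponent of $\lambda$ in Theorem \ref{thm:known} is optimal, and we make no claim of computational efficiency.

\appendix

\section{A Localized Deviation Inequality}\label{app:dev}

The factor $\mu$ below allows us to sum the bound over any number of tasks.

\begin{lemma}\label{lem:dev}
Let $Z_1,\dots,Z_n\in\{0,1\}$ be adapted to a filtration $(\mathcal F_j)_{j=0}^n$. Put $e_j=\E[Z_j\mid\mathcal F_{j-1}]$ and $\mu=\E\sum_jZ_j$. If $\E[Z_j\mid Z_{j+1},\dots,Z_n]\le q/n$ for all $j$, then for every $b\ge4$,
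\[
\Pr\Big\{\sum_je_j>2+b\Big\}\le3\mu\exp(q-b/4).
\]
\end{lemma}

\section{Leave-one-out Inequalities}\label{app:loo}

Let $V\subset\{0,1\}^J$, where the finite set $J$ is partitioned into blocks. For a block $B$, a \emph{$B$-fiber} is a class of the equivalence relation ``equal outside $B$'' on $V$. Fibers of different blocks are regarded as distinct.

\begin{lemma}\label{lem:heads}
Suppose that every set shattered by $V$ meets at most $r$ blocks. Then one can choose an element of each fiber, called its \emph{head}, so that each $v\in V$ fails to be the head of at most $r$ of the fibers containing it.
\end{lemma}

An \emph{array} consists of the same number of inputs from each task. A \emph{rule} sees an array with all labels but one, and predicts the missing label. An entry is a \emph{leave-one-out error} if the rule is wrong when the label of that entry is hidden.

\begin{lemma}\label{lem:rule}
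For every slice $\Hs$ there is a rule, invariant under reordering the examples within each task, with the following property. On every array labeled by a member of $\Hs$, each task contains at most $d+1$ leave-one-out errors, and at most $K$ tasks contain any.
\end{lemma}

For dependent tasks we must hide a whole row. The next lemma adapts \cite{Montasser,HS}.

\begin{lemma}\label{lem:bag}
For every slice $\Hs$ there is a learner, invariant under reordering the rows, with the following property. In every sequence of rows labeled by a member of $\Hs$, at most $203D$ rows contain an entry that is misclassified by the learner trained on the other rows.
\end{lemma}

\section{Coset Constructions}\label{app:coset}

Fix an even $n\ge4$. The letter $S$ ranges over the subsets of $[n]$ of size $n/2$, and $\overline S=[n]\setminus S$. A \emph{frame} is a finite group $\Gamma$ with subgroups $\Gamma_1,\dots,\Gamma_n$ and involutions $\tau_S$ such that
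\begin{equation}\label{eq:frame}
\tau_S\in\Gamma_i\quad(i\in S),\qquad\qquad\Gamma_i\cap\tau_S\Gamma_j=\varnothing\quad(i,j\in\overline S).
\end{equation}
Its \emph{coset graph} $\Delta$ has the vertices $(i,g\Gamma_i)$, where $i$ is called the color. Distinct vertices are adjacent if their cosets meet, so adjacent vertices have different colors. Each $g\in\Gamma$ gives a maximal clique $[g]=\{(i,g\Gamma_i):i\in[n]\}$. We write $[g]_S$ for its vertices with colors in $S$.

A frame defines two classes $\{\ff_g:g\in\Gamma\}$. In both, the tasks are the pairs $(h,S)$ with $h\in\Gamma$, and every label not specified below is $0$.
\begin{itemize}
\item In $\G_1$, each task has the inputs $0,1$. In task $(h,S)$, the classifier $\ff_g$ gives input $1$ the label $1$ if $[g]\cap[h]_{\overline S}\ne\varnothing$.
\item In $\G_2$, each task has the inputs $0,\dots,n$. In task $(h,S)$, the classifier $\ff_g$ gives input $i\in\overline S$ the label $1$ if $(i,g\Gamma_i)$ is within distance $i$ of $[h]_{\overline S}$ in the graph $\Delta-[h]_S$.
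\end{itemize}

\begin{lemma}\label{lem:frame}
There is a frame with the following properties.

\noindent(i) For all $h$ and $S$, the distance between $[h]_{\overline S}$ and $[h\tau_S]_{\overline S}$ in $\Delta-[h]_S$ exceeds $n$.

\noindent(ii) As classes on $\X$, $\G_1$ has VC dimension at most $Cn$ and $\G_2$ at most $Cn\ln n$.
\end{lemma}

The proof uses the following result. Let a group $\Gamma$ be generated by a set $\mathcal E$, and write $\langle\alpha\rangle$ for the subgroup generated by $\alpha\subset\mathcal E$. A \emph{coset cycle} of length $l\ge2$ is a sequence $(g_j,\alpha_j)_{j\in\mathbb Z_l}$ such that, for all $j$,
\[
g_{j+1}\in g_j\langle\alpha_j\rangle,\qquad
g_j\langle\alpha_{j-1}\cap\alpha_j\rangle\cap g_{j+1}\langle\alpha_j\cap\alpha_{j+1}\rangle=\varnothing.
\]

\begin{theorem}[Otto \cite{Otto,Otto2}]\label{thm:otto}
For every finite set $\mathcal E$ and every $R\ge2$, there is a finite group that is generated by $\mathcal E$, as a set of distinct nontrivial involutions, and has no coset cycle of length at most $R$.
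\end{theorem}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:dev}}

Put $Z=\sum_jZ_j$ and $w=\exp(b/4)>2$. We have $2^Z-1=\sum_jZ_j\prod_{i<j}(1+Z_i)$. In the $j$th term, integrate out $Z_1,\dots,Z_{j-1}$ in this order, each conditionally on the later variables. This gives $\E[2^Z-1]\le\mu\exp(q)$, and hence
\begin{equation}\label{eq:back}
\Pr\{2^Z>w\}\le2\mu\exp(q)/w.
\end{equation}

Let $T$ be the first $j$ with $e_1+\dots+e_j\ge1$, or $\infty$ if there is none. It is a stopping time, and $\Pr\{T\le n\}\le\mu$ by Markov's inequality. Since $\E[2^{-Z_j}\mid\mathcal F_{j-1}]=1-e_j/2\le\exp(-e_j/2)$, the variable
\[
Y=\mathbf 1\{T\le n\}\prod_{j>T}2^{-Z_j}\exp(e_j/2)
\]
has expectation at most $\mu$. If $\sum_je_j>2+b$, then $T\le n$ and $\sum_{j>T}e_j>b$. If also $2^Z\le w$, then $Y\ge\exp(b/2)/w=w$. This event has probability at most $\mu/w$. Adding \eqref{eq:back} proves the lemma. \qed

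\subsection{Proof of Lemma \ref{lem:heads}}

For $U\subset V$, let $U_{-B}$ be its projection onto $J\setminus B$. We claim that
\begin{equation}\label{eq:density}
\sum_B\big(|U|-|U_{-B}|\big)\le r|U|.
\end{equation}
The monomials $v^A=\prod_{j\in A}v_j$ span the real functions on $U$. If $U$ misses a pattern $y$ on $A$, then $\prod_{j\in A}(v_j-1+y_j)$ vanishes on $U$, so $v^A$ is a combination of monomials of lower degree. Thus, as in \cite{Smolensky}, there is a basis of $|U|$ monomials whose sets $A$ are shattered.

The basis monomials with $A\cap B=\varnothing$ are linearly independent functions on $U_{-B}$. Therefore at least $|U|-|U_{-B}|$ basis monomials meet $B$. Each meets at most $r$ blocks, which proves \eqref{eq:density}.

Now form a network. The source is joined to each fiber $F$ with capacity $|F|-1$, each fiber to each of its elements with capacity $1$, and each element of $V$ to the sink with capacity $r$. A cut whose source side meets $V$ in $U$ has capacity at least
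\[
r|U|+\sum_F\min\{|F|-1,|F\setminus U|\}
=r|U|+\sum_F(|F|-1)-\sum_B\big(|U|-|U_{-B}|\big).
\]
By \eqref{eq:density}, this is at least $\sum_F(|F|-1)$. Hence some integral flow saturates all source arcs. Each fiber sends flow to all of its elements but one, which we take as its head. Each element receives flow from at most $r$ fibers. \qed

\subsection{Proof of Lemma \ref{lem:rule}}

Sort the inputs of each task in a fixed order, and let $V$ be the set of label patterns of $\Hs$ on the sorted array. Apply Lemma \ref{lem:heads} to $V$, with the tasks as blocks and $r=K$. Call the resulting heads \emph{primary}. Each fiber $F$ shatters at most $d$ positions. Apply the lemma again to each $F$, with single positions as blocks and $r=d$, and call these heads \emph{secondary}. All choices depend only on the sorted unlabeled array.

Suppose that a label in task $m$ is hidden. If its input occurs elsewhere in that task, copy the label. Otherwise its position in the sorted array is unambiguous, and the labels of the other tasks identify a fiber $F$ of block $m$. If the primary head of $F$ agrees with all visible labels, predict according to it. If not, predict according to the secondary head of the one-position fiber of $F$ determined by the visible labels.

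Let $v$ be the true pattern. If $v$ is the primary head of $F$, there is no error in task $m$. This holds for all but at most $K$ tasks. In any other task, a primary prediction is wrong only if $v$ differs from the primary head exactly at the hidden position, which is possible for at most one position. Secondary predictions are wrong at no more than $d$ positions. \qed

\subsection{Proof of Theorem \ref{thm:ind}}

\emph{Upper bound.} Assume $d<\infty$. Put $b=8(d+1)+4\ln(3K/\delta)$ and $n=\lceil2(2+b)/\eps\rceil$, and draw rows $\bx_0,\dots,\bx_{2n}$. Condition on $\bx_0$. Its labels identify a slice containing $\bg_*$, and we use the rule of Lemma \ref{lem:rule} for that slice.

For $n<j\le2n$, let $f_j^{[m]}(x)$ be the prediction of the rule at $x$, given the examples $1,\dots,j-1$ of task $m$ and the examples $1,\dots,j$ of every other task. Let $Z_j^{[m]}$ indicate that $f_j^{[m]}$ errs at $x_j^{[m]}$.

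Fix $m$. Let $\mathcal F_j$ be generated by all data of the other tasks and the examples $1,\dots,j$ of task $m$. Because the tasks are independent, $e_j^{[m]}=\E[Z_j^{[m]}\mid\mathcal F_{j-1}]$ is the risk of $f_j^{[m]}$.

Next condition on the other tasks, on the multiset of examples $1,\dots,j$ of task $m$, and on its later examples. By the invariance of the rule, this determines $Z_{j+1}^{[m]},\dots,Z_{2n}^{[m]}$. The $j$th example is uniform in the multiset, so the conditional mean of $Z_j^{[m]}$ is at most $(d+1)/j$. Thus Lemma \ref{lem:dev} applies with $q=d+1$ and $\mu^{[m]}=\E\sum_jZ_j^{[m]}$.

By the same exchangeability, $j\,\E Z_j^{[m]}$ is the expected number of leave-one-out errors in task $m$ on the array formed by $\bx_1,\dots,\bx_j$. This array is the same for all $m$, so Lemma \ref{lem:rule} gives $\sum_m\E Z_j^{[m]}\le K(d+1)/j$. Hence $\sum_m\mu^{[m]}\le K(d+1)$, and
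\[
\Pr\Big\{\exists m:\ \sum_je_j^{[m]}>2+b\Big\}\le3K(d+1)\exp(d+1-b/4)\le\delta.
\]
Let $\widehat g^{[m]}$ be the majority vote of $f_{n+1}^{[m]},\dots,f_{2n}^{[m]}$. Its risk is at most $\frac2n\sum_je_j^{[m]}$. Outside the event above, this is at most $\eps$ for every $m$.

\medskip\noindent
\emph{Lower bound.} Take a free set $A$ and a slice that shatters it, with anchor $\mathbf a$. No entry of $\mathbf a$ belongs to $A$. Draw $\bg_*$ from the slice so that its labels on $A$ are independent fair bits. In each task, put all mass not specified below on the anchor entry. Then the labels of unseen points of $A$ remain independent fair bits given the sample.

First let $A$ consist of $d$ inputs of one task, each of mass $8\eps/d$, as in \cite{EHKV}. If $N\le d/(16\eps)$, the misclassified mass in $A$ has mean at least $4\eps(1-8\eps/d)^N\ge2\eps$. It never exceeds $8\eps$, so it exceeds $\eps$ with probability at least $1/7>\delta$. Thus $\Nind>d/(16\eps)$. If $d=\infty$, the same argument applies with any finite number in place of $d$.

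Next let $A$ consist of one input from each of $K$ tasks, each of mass $2\eps$. These inputs are unseen independently, with probability $p=(1-2\eps)^N\ge\exp(-4\eps N)$. The learner must classify all of them correctly, so $1-\delta\le(1-p/2)^K$. This implies $Kp\le4\delta$. Since $K/\delta\ge8$,
\[
N\ge\frac{\ln(K/(4\delta))}{4\eps}\ge\frac{\ln(K/\delta)}{12\eps}.
\]
Averaging the two lower bounds completes the proof. \qed

\subsection{Proofs of Lemma \ref{lem:bag} and Theorem \ref{thm:dep}(a)}

For each finite set of labeled rows that is realizable by $\Hs$, fix a consistent member of $\Hs$. Given rows $1,\dots,j$ labeled by $\bg_*$, write $\bh_B$ for the member assigned to the rows indexed by $B\subset[j]$. The learner takes the pointwise majority of $\bh_B$ over all subsets $B$ of its training indices, with ties resolved as $0$.

Let $I$ index the rows counted in the lemma, and choose a misclassified entry $u_i$ of each. Draw $B\subset[j]$ uniformly, and put $\sigma_i=1$ if $i\notin B$ and $\sigma_i=-1$ otherwise. If $i\in B$, then $\bh_B$ is correct at $u_i$. Given $i\notin B$, it is wrong there with probability at least $1/2$. If $|I|\ge D$, the maximal inequality for Rademacher sums and Sauer's lemma therefore give
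\[
\frac{|I|}4\le\E\max_{\bh\in\Hs}\sum_{i\in I}\sigma_i\mathbf 1\{\bh(u_i)\ne\bg_*(u_i)\}\le\sqrt{2|I|D\ln(e|I|/D)}.
\]
So $t=|I|/D$ satisfies $t\le32(1+\ln t)$, whence $t\le203$. This proves the lemma.

For the theorem, put $q=203D$, $b=8q+4\ln(3/\delta)$ and $n=\lceil2(2+b)/\eps\rceil$. Use $\bx_0$ to select the slice. For $n<j\le2n$, train the above learner on $\bx_1,\dots,\bx_{j-1}$, and let $Z_j$ indicate that it errs somewhere in $\bx_j$. Conditioning on the multiset of the first $j$ rows and on the later rows shows that $\E[Z_j\mid Z_{j+1},\dots,Z_{2n}]\le q/n$.

Lemma \ref{lem:dev}, with the filtration generated by the rows and $\mu\le q$, gives $\sum_je_j\le2+b$ with probability at least $1-\delta$. Here $e_j$ bounds the risk of the $j$th classifier on every task. The majority vote of these $n$ classifiers thus has risk at most $\eps$ on every task. \qed

\subsection{Proof of Lemma \ref{lem:frame}}

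Apply Theorem \ref{thm:otto} with $\mathcal E=\{\tau_S\}_S$ and a number $R\ge n+2$ that will be chosen in terms of $n$ alone. Put $\Gamma_i=\langle\tau_S:i\in S\rangle$. We use two consequences of the absence of short coset cycles.

First, $\tau_S\notin\Gamma_i$ for $i\in\overline S$. Otherwise $1$ and $\tau_S$, with the generator sets $\{\tau_S\}$ and $\{\tau_{S'}:i\in S'\}$, would form a coset cycle of length $2$.

Second, there is no cyclic sequence of cosets $C_j$ of subgroups $\langle\alpha_j\rangle$, of length between $3$ and $R$, in which every two consecutive cosets meet but no three consecutive cosets have a common element. Indeed, choose $g_j\in C_{j-1}\cap C_j$. Then $g_j\langle\alpha_{j-1}\cap\alpha_j\rangle\subset C_{j-1}\cap C_j$, so we would obtain a coset cycle. In particular, $\Delta$ has no induced cycle of length between $4$ and $R$.

\medskip\noindent
\emph{Property (i).} Suppose that a shortest path $v_0,\dots,v_l$ between the two sets has $l\le n$. By the first consequence, $l\ge1$. Since $[h\tau_S]_S=[h]_S$ and the path is shortest, only $v_0$ contains $h$ and only $v_l$ contains $h\tau_S$. Also, $v_{j-1}$ and $v_{j+1}$ are disjoint as cosets. The cyclic sequence $\{h,h\tau_S\},v_0,\dots,v_l$ then contradicts the second consequence. This proves (i), which implies the second condition of \eqref{eq:frame}.

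\medskip\noindent
\emph{Property (ii): a separating clique.} Suppose that one of the two classes shatters $L$ points. Choose $2^L$ witnesses $g\in\Gamma$, one for each pattern. The \emph{base} of a point of task $(h,S)$ is the clique $[h]$.

Let $\Delta'$ be the subgraph induced by the bases, the cliques $[g]$ of the witnesses and, for $\G_2$, one certifying path for each label $1$ of a witness on a shattered point. These labels, both $0$ and $1$, are unchanged when computed in $\Delta'$. The graph $\Delta'$ has at most $(n+1)(L+2^L+L2^L)$ vertices. If $R$ is at least this number, $\Delta'$ is chordal.

A chordal graph has a clique tree \cite{Gavril}: its maximal cliques are the nodes of a tree, and the cliques containing any given vertex form a subtree. Consequently:
\begin{itemize}
\item[($*$)] A path in $\Delta'$ from a vertex of a maximal clique $A$ to a vertex of a maximal clique $A'$ meets every clique on the tree path from $A$ to $A'$.
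\end{itemize}
Choose a weighted centroid $Z$ of the tree, so that each component left by its removal contains the bases of at most $L/2$ points. Call a point \emph{remote} from $g$ if $Z$ lies on the tree path from $[g]$ to the base of the point. At most $L/2$ points are not remote from $g$, and there are at most $L+1$ possibilities for the set of these points.

We will define a \emph{profile} of $g$ that takes at most $\Pi$ values and determines the labels of $\ff_g$ at remote points. It then follows that
\begin{equation}\label{eq:count}
2^L\le(L+1)\,2^{L/2}\,\Pi.
\end{equation}

\medskip\noindent
\emph{The profile for $\G_1$.} For a remote point with base $[h]$, ($*$) gives $[g]\cap[h]\subset Z$. So $[g]\cap Z$ is a profile, and $\Pi=2^n$.

\medskip\noindent
\emph{The profile for $\G_2$.} For $v\in[g]$ and $z\in Z$, let $\ell(v,z)$ be the least length of a path in $\Delta'$ from $v$ to $z$ that meets $Z$ only at $z$, or $\infty$ if there is none. Consider a remote point of task $(h,S)$. By ($*$), such a path contains no vertex of $[h]$ before $z$, and every path from $v$ to $[h]$ meets $Z$. Hence, for $v\in[g]_{\overline S}$ and with distances taken in $\Delta'-[h]_S$,
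\[
\mathrm{dist}(v,[h]_{\overline S})=\min_{z\in Z\setminus[h]_S}\big\{\ell(v,z)+\mathrm{dist}(z,[h]_{\overline S})\big\}.
\]
So the matrix $\min\{\ell(v,z),n+1\}$, with rows indexed by the color of $v$, is a profile.

To count these matrices, let $B_0=[g],B_1,\dots,B_p=Z$ be the tree path. For $v\in[g]\setminus Z$, let $r(v)<p$ be the last index with $v\in B_{r(v)}$. We claim that for $v,v'\in[g]\setminus Z$ with $r(v)\ge r(v')$,
\begin{equation}\label{eq:chain}
\ell(v,z)\le\ell(v',z)\le\ell(v,z)+1.
\end{equation}
The second inequality holds because $v$ and $v'$ are equal or adjacent. For the first, take a path $v',u_1,\dots,u_t=z$ attaining $\ell(v',z)$, and a maximal clique $A$ containing $v'$ and $u_1$. The subtree of $v'$ contains $A$ and $B_{r(v')}$, but not $B_{r(v')+1}$. So the tree path from $A$ to $Z$ passes through $B_{r(v')}$. By ($*$), some $u_j$ lies in that clique, which also contains $v$. Starting at $v$ and continuing from $u_j$ proves \eqref{eq:chain}.

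There are at most $2^n$ choices for $[g]\cap Z$, and this choice determines the corresponding rows of the matrix. The other rows can be ordered by $r$ in at most $n^n$ ways. By \eqref{eq:chain}, each column is monotone along this order and takes at most two consecutive values, which leaves at most $n(n+2)$ choices per column. We may therefore take $\Pi=(n+2)^{4n}$.

Inequality \eqref{eq:count} fails for some $L\le Cn$ when $\Pi=2^n$, and for some $L\le Cn\ln n$ when $\Pi=(n+2)^{4n}$. Choosing $R$ large enough for these two values of $L$ proves (ii). \qed

\subsection{Proofs of Theorems \ref{thm:dep}(b) and \ref{thm:knownlower}}

Draw an index $i$ that equals $0$ with probability $1-8\eps$ and is otherwise uniform on $[n]$. For each class we attach a row to every $i$ and $g$, and let $P_g$ be the law of that row. We will verify two properties.
\begin{itemize}
\item[(P1)] The row, together with its labels under $\ff_g$, does not depend on $g$ if $i=0$. It depends only on $(i,g\Gamma_i)$ if $i\ge1$.
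\item[(P2)] Task $(g,S)$ has the same input distribution under $P_g$ and $P_{g\tau_S}$, and on this task $\ff_g$ and $\ff_{g\tau_S}$ disagree with probability $4\eps$.
\end{itemize}

Suppose that they hold and that $N\le n/(32\eps)$. By Markov's inequality, with probability at least $1/2$ at most $n/2$ of the $N$ indices are nonzero. Fix such a sequence of indices, and a set $S$ containing the nonzero ones. By (P1) and \eqref{eq:frame}, $g$ and $g\tau_S$ produce the same labeled sample. By (P2), any output has risk at least $2\eps$ on task $(g,S)$ for one of the two. The pairs $\{g,g\tau_S\}$ partition $\Gamma$. For uniform $g$, the learner therefore fails with probability at least $1/4>\delta$, and so it does for some fixed pair $(P_g,\ff_g)$.

\medskip\noindent
\emph{The class $\G_1$, for any frame.} For $i=0$, take the all-zero row. For $i\ge1$, give task $(h,S)$ the input $1$ exactly when
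\[
i\in\overline S\qquad\text{and}\qquad g\Gamma_i\in\{h\Gamma_i,\;h\tau_S\Gamma_i\}.
\]
If $g\Gamma_i=h\Gamma_i$, the label of this input is $1$. If $g\Gamma_i=h\tau_S\Gamma_i$, then \eqref{eq:frame} shows that $g\notin h\Gamma_j$ for all $j\in\overline S$, so the label is $0$. This proves (P1).

Under both $P_g$ and $P_{g\tau_S}$, task $(g,S)$ receives the input $1$ exactly when $i\in\overline S$. Its labels are $1$ and $0$, respectively. This proves (P2). Hence $\Ndep\ge n/(32\eps)$. The slice anchored at the all-zero row is the whole class, and each task has one nonconstant input, so $d=1$. The frame of Lemma \ref{lem:frame} now proves Theorem \ref{thm:dep}(b).

For Theorem \ref{thm:knownlower}(a), let $\Gamma$ be the group of graphs on $[n]$ under symmetric difference. Let $\Gamma_i$ consist of the graphs in which $i$ is isolated, and let $\tau_S$ be the complete graph on $\overline S$. Given $i,j\in\overline S$, possibly equal, choose an edge inside $\overline S$ that contains both. It is absent from every member of $\Gamma_i$ and present in every member of $\tau_S\Gamma_j$. Thus \eqref{eq:frame} holds, and $M\le2^{\binom n2+n}\le2^{n^2}$.

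Consider $L$ points, from tasks $(h_1,S_1),\dots,(h_L,S_L)$. The pattern of $\ff_g$ on them is determined by recording, for each $i$, which of the cosets $h_l\Gamma_i$ equals $g\Gamma_i$, if any. Shattering therefore requires $2^L\le(L+1)^n$, which gives $D\le Cn\ln n$.

\medskip\noindent
\emph{The class $\G_2$, for the frame of Lemma \ref{lem:frame}.} Give every task the input $i$. Then $P_g=P$ does not depend on $g$, so the lower bound applies to learners that know $P$. Property (P1) holds by definition. In task $(g,S)$, the classifier $\ff_g$ labels all of $\overline S$ by $1$, while $\ff_{g\tau_S}$ labels all of it by $0$, by Lemma \ref{lem:frame}(i). This gives (P2).

For $i<j$ in $\overline S$, the vertices $(i,g\Gamma_i)$ and $(j,g\Gamma_j)$ are adjacent in $\Delta-[h]_S$. So in task $(h,S)$, the label $1$ at $i$ forces the label $1$ at $j$. Hence $d=1$, and Lemma \ref{lem:frame}(ii) bounds $D$. This proves Theorem \ref{thm:knownlower}(b). \qed

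\subsection{Proof of Theorem \ref{thm:known}}

It suffices to treat a finitely supported $P$. Indeed, one may condition a general $P$ on a finite set of rows of mass at least $1-\min\{\eps/2,\delta/(2N)\}$, and use the learner for the conditional law with parameters $\eps/2$ and $\delta/2$. Use the first row to select a slice, and let $\Hs$ be its finite restriction to the inputs that can occur. By the minimax theorem for finite games, it suffices to find, for each prior $\pi$ on $\Hs$, a learner whose failure probability averaged over $\bg_*\sim\pi$ is at most $\delta$.

Let $t=\lceil C\lambda\rceil$, $\alpha=\eps/(2t+2)$ and $\beta=1/(8t+8)$. A \emph{batch} consists of $n=\lceil C(d\ln(1/\alpha)+\ln(1/\beta))/\alpha\rceil$ independent rows. By the bound for consistent classifiers in \cite{BEHW}, for each fixed $\bg\in\Hs$ and $m$,
\begin{equation}\label{eq:net}
\Pr\big\{\text{some }\bh\in\Hs\text{ agrees with }\bg\text{ on the batch and has }\rho^{[m]}(\bh,\bg)>\alpha\big\}\le\beta.
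\end{equation}

\medskip\noindent
\emph{Hints.} A \emph{hint of level $j$} for $\pi$ is a Markov kernel $\kappa$ from the support of $\pi$ to $\Hs$ such that
\[
\kappa_{\bg}\{\bh:\rho^{[m]}(\bh,\bg)>j\alpha\}\le j\beta\qquad\text{for every }\bg\text{ in the support and every }m.
\]
Let $\Phi_j(\pi)$ be the minimum, over these kernels, of the mutual information $I(\bg;W)$, where $\bg\sim\pi$ and $W\sim\kappa_{\bg}$.

Take a maximal subset of $\Hs$ whose members are more than $\alpha$ apart in $\max_m\rho^{[m]}$. Rounding to this subset is a hint of level $1$. Its members are more than $\alpha/M$ apart under the measure $M^{-1}\sum_mP^{[m]}$ on $\X$. Haussler's packing bound \cite{Haussler} shows that there are at most $e(D+1)(2eM/\alpha)^D$ of them. For a large enough constant in the definition of $t$, this gives
\begin{equation}\label{eq:start}
2^{-t}\Phi_1(\pi)\le\delta/32.
\end{equation}

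\medskip\noindent
\emph{One batch halves the information.} Let $Y$ be a batch labeled by $\bg\sim\pi$, and let $\pi_Y$ be the posterior. We claim that
\begin{equation}\label{eq:half}
\E\,\Phi_{j+1}(\pi_Y)\le\Phi_j(\pi)/2.
\end{equation}
For any hint, with $W$ and $Y$ independent given $\bg$, the chain rule gives
\begin{equation}\label{eq:info}
I(\bg;W)=I(Y;W)+I(\bg;W\mid Y).
\end{equation}
A hint of level at most $j+1$ for $\pi$ is a hint of level $j+1$ for every posterior. It therefore satisfies $\E\,\Phi_{j+1}(\pi_Y)\le I(\bg;W\mid Y)$.

Let $\kappa$ attain $J=\Phi_j(\pi)$. If $I(Y;W)\ge J/2$, then \eqref{eq:half} follows from \eqref{eq:info}. Otherwise, define a new kernel as follows. Given $\bg$, draw an auxiliary batch $Y'$ labeled by $\bg$, then $\bg'\sim\pi_{Y'}$, and then $W'\sim\kappa_{\bg'}$. By \eqref{eq:net} and the triangle inequality, this is a hint of level $j+1$.

The pair $(Y',W')$ has the law of $(Y,W)$, and $\bg\to Y'\to W'$ is a Markov chain. Hence $I(\bg;W')\le I(Y;W)<J/2$. Applying \eqref{eq:info} to $W'$ proves \eqref{eq:half} in this case too. The auxiliary batch only serves to define a kernel and uses no training data.

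\medskip\noindent
\emph{The learner.} Observe $t$ batches, and let $\pi_t$ be the posterior. By \eqref{eq:start} and \eqref{eq:half}, $\E\,\Phi_{t+1}(\pi_t)\le\delta/32$. The learner computes a kernel $\kappa$ attaining $\Phi_{t+1}(\pi_t)$ and the mixture $Q=\sum_{\bg}\pi_t(\bg)\kappa_{\bg}$. Then
\[
\E\,\mathrm{KL}(\kappa_{\bg_*}\|Q)=\E\,\Phi_{t+1}(\pi_t)\le\delta/32.
\]
By Markov's and Pinsker's inequalities, with probability at least $1-\delta$ the total variation distance between $\kappa_{\bg_*}$ and $Q$ is at most $1/8$. On this single event, for every $m$, the $\rho^{[m]}$-ball of radius $\eps/2$ around $\bg_*$ has $Q$-mass at least $3/4$.

For task $m$, the learner outputs the $m$th component of the center of any $\rho^{[m]}$-ball of radius $\eps/2$ with $Q$-mass at least $3/4$, if one exists. Two such balls intersect, so all risks are at most $\eps$. The sample size is $1+tn\le Cd\lambda^2\eps^{-1}\ln(\lambda/\eps)$. \qed

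\subsection{Proof of Proposition \ref{prop:proper}}

Let every task have the inputs $0,1$. For $l\in[M]$, let $\bg_l$ take the value $1$ only at input $1$ of task $l$. The class $\{\bg_1,\dots,\bg_M\}$ has $d=K=1$.

Draw $l$ uniformly and put $\bg_*=\bg_l$. Task $l$ always receives the input $0$, and every other task receives $1$ with probability $2\eps$. All observed labels are $0$, and the posterior of $l$ is uniform on the tasks in which $1$ has not appeared. An output $\bg_{l'}$ with $l'\ne l$ has risk $2\eps$ on task $l'$. With $p=(1-2\eps)^N\ge\exp(-4\eps N)$, the probability of success is at most
\[
\E\,\frac1{1+\mathrm{Bin}(M-1,p)}\le\frac1{Mp}.
\]
It must be at least $7/8$, which gives the bound. \qed

\subsection{Proof of Proposition \ref{prop:noise}}

Draw a fair bit $s$, and make each task active independently with probability $\eta=M^{-3/4}$. Labels of an active task equal $s$ with probability $3/4$, and all other labels are fair bits. The constant $s$ is Bayes optimal for all tasks, and predicting $1-s$ on an active task has excess risk $1/2$. By averaging, we may assume that the learner is deterministic.

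Let $\E_0$ denote expectation under fair labels. Let $\ell_s^{[m]}$ be the likelihood ratio of the $N$ labels of task $m$ when it is active. Then $\ell_s^{[m]}\ge2^{-N}$, $\E_0\ell_s^{[m]}=1$ and $\E_0(\ell_s^{[m]})^2=(5/4)^N$. So $L_s=\prod_m(1-\eta+\eta\ell_s^{[m]})$ satisfies
\[
\E_0(L_s-1)^2\le\exp(M\eta^22^N)-1=o(1)\qquad(M\to\infty).
\]
Given $s$, the probability of being correct on all active tasks is
\[
\E_0\prod_m\Big(1-\eta+\eta\,\ell_s^{[m]}\mathbf 1\{\widehat g^{[m]}=s\}\Big).
\]
For every sample, the output disagrees with one value of $s$ on at least $M/2$ tasks. For that value, the product is at most $L_s(1+\eta2^{-N})^{-M/2}$, and the last factor is $o(1)$ because $M\eta2^{-N}\ge M^{1/8}$. For the other value, the product is at most $L_s$. The average probability of success is thus at most $(\frac12+o(1))\,\E_0\max\{L_0,L_1\}=\frac12+o(1)$. Fixing a suitable $s$ and set of active tasks completes the proof. \qed

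\end{document}
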